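\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Tapered thresholds and exponential decay of boundary artifacts\\
in frame-based deblurring of cartoon and random images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an image is deblurred from a bounded field of view, the missing information beyond the border causes ringing. We prove that sparse regularization confines this error to a boundary layer for two classes of images. The point spread function is any nonnegative normalized $p\times p$ kernel, and nothing is assumed about the zeros of its symbol.

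We use the rectangular blurring matrix and a framelet analysis or anisotropic total variation penalty, with weights tapered towards the border. For exact data, the error at distance $d$ from the border of an $m\times m$ image is $O(p^2Rm\,2^{-d/R})$. This holds, with $R$ independent of $m$, for piecewise constant images that have locally few edges and no thin parts. It holds with high probability, and with $R=O(p\log m)$, for random images whose frame coefficients have finite range dependence, symmetric signs and a fixed positive probability of vanishing. The estimates are stable under noise. In contrast, if the symbol has a zero, the worst case error of every affine restoration on the first class does not decay with $d$ at all. The proof for this class rests on a Liouville theorem for partial difference equations.
\end{abstract}

\section{Introduction}
A camera records a blurred scene only inside a bounded window, the field of view (FOV). If the point spread function (PSF) is shift invariant and has $p\times p$ pixels, an $n\times n$ observation $g$ depends on $m\times m$ pixels of the scene $f$, where $m=n+p-1$. Thus
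\begin{equation}\label{eq:model}
g=Af+\eta ,
\end{equation}
where $A$ is an $n^2\times m^2$ matrix and $\eta$ is the noise.

There are two standard ways to deal with the missing equations. One makes $A$ square by imposing boundary conditions (BCs) \cite{HNO,NCT,Se}. The other keeps the rectangular matrix and lets the regularizer determine the extra pixels \cite{Re,AF}. Cai, Donatelli, Bianchi and Huang \cite{CDBH} combine both models with framelet thresholding, through the modified linearized Bregman algorithm (MLBA) of \cite{COS}. As in \cite{AF}, their evidence that boundary artifacts are reduced is numerical. Their convergence theorem concerns a different question. It takes the square model as exact, assumes a spectrally equivalent approximation of it, and lets the threshold tend to zero with the noise.

The question behind these works is how far the error caused by the unknown boundary travels into the image. If the symbol of the PSF has no zeros, the inverse filter decays exponentially and the error stays near the border. But the symbols of uniform motion, box and out-of-focus blurs vanish on curves. The null space of $A$ then contains undamped plane waves, and the data alone do not determine a single pixel.

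In this paper we show that an $\ell_1$ penalty on frame coefficients restores locality for every nonnegative normalized PSF. We consider two classes of images with bounded gray values. \emph{Cartoons} are piecewise constant, with locally few edges and no thin parts. \emph{Random images} have frame coefficients with finite range dependence, which vanish with a probability exceeding the bias of their signs. The second class allows features much smaller than the PSF, and any fixed proportion below one of nonzero coefficients. Let $d$ be the distance from the border. Our results are the following.
\begin{enumerate}
\item[(1)] With thresholds proportional to $2^{d/R}$ and exact data, the error is $O(p^2Rm\,2^{-d/R})$. For cartoons $R$ is independent of $m$. For random images $R=O(p\log m)$ and the bound holds with high probability. With noise and a truncated taper, the mean interior error has an additional term proportional to the noise per pixel (Theorem~\ref{th:main}).
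\item[(2)] With the usual constant thresholds and exact data, the total absolute error is $O(p^2)$ times the $\ell_1$ mass of the true coefficients within distance $R$ of the border. For a fixed scene of polygons and ellipses in general position, and fixed $p$, it stays bounded as $m\to\infty$.
\item[(3)] If the symbol has a zero, every affine restoration has a worst case error on cartoons that is bounded below independently of $m$ and $d$. This is so for any choice of BCs (Theorem~\ref{th:linear}).
\item[(4)] For cartoons, exact data and fixed $p$, accuracy $O(\varepsilon)$ outside a layer of width $O(\log(m/\varepsilon))$ is reached in $O(\log m\,\log(m/\varepsilon))$ unpreconditioned iterations (Theorem~\ref{th:fast}).
\end{enumerate}
The results concern the analysis formulation. The constants are large, and for cartoons with a general PSF they are not explicit.

The proofs use a local approximate inverse of the blur. When the symbol vanishes, no such inverse is accurate in operator norm. Our main observation is that it only has to be accurate when tested against the signs of the frame coefficients. For cartoons these signs have bounded variation along lattice lines. We prove that a blur annihilates no nonzero function of this kind, and we obtain the inverse by duality.

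The closest earlier idea is Logan's phenomenon, in which $L^1$ minimization separates a sparse signal from one with a small spectrum \cite{DL}. Exact recovery is also known from random frequencies \cite{CRT}, for spike trains under certificate or separation conditions \cite{DP,MBF}, and for the one-dimensional box kernel under a sharp sparsity bound \cite{Fe}. A general sufficient criterion for analysis penalties is given in \cite{VPDF}. All these results recover the whole signal. For \eqref{eq:model} this is impossible in general, and the issue is whether the failure at the border spreads. We know of no earlier theorem that bounds this spreading for an arbitrary PSF. The tools that we borrow are credited where they are used.

Section~\ref{sec:setting} describes the setting and proves the lower bounds for affine methods. Section~\ref{sec:mlba} introduces the tapered model and its MLBA. The local inverses are constructed in Section~\ref{sec:filters}, and the decay estimates are proved in Section~\ref{sec:decay}. Section~\ref{sec:fast} deals with the computational cost. The hypotheses are checked on examples in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

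\section{The blurring matrix and the images}\label{sec:setting}
We write $\|\cdot\|$ for the Euclidean norm, $\one_Y$ for the indicator of a set $Y$, and $B_r=[-r,r]^2\cap\Z^2$. We set $\sgn 0=0$. Arrays are extended by zero when they are convolved.

\subsection{The rectangular matrix}
Let $p=2q+1\ge3$. A \emph{PSF} is a function $h\ge0$ supported in $B_q$ with $\sum_yh(y)=1$. Its \emph{symbol} is $\hat h(\xi)=\sum_yh(y)e^{-\ii\xi\cdot y}$, $\xi\in\R^2$. Let $\Omega=\{1,\dots,m\}^2$ with $m\ge p$. The \emph{depth} of a pixel is
\[
d(x)=\max\{r\in\Z,\ r\ge0:\ x+B_r\subset\Omega\}.
\]
The FOV is $\{d\ge q\}$, and $Au$ is the restriction of $h*u$ to the FOV. The matrix $A$ has full row rank, because $A^T$ represents multiplication by a nonzero polynomial. A \emph{patch} is a $p\times p$ square contained in $\Omega$. The true image always satisfies $|f|\le1$.

\subsection{The frame}
Let $W_1,\dots,W_J$ be the high-pass channels of an undecimated transform on $\Omega$.

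\begin{assumption}\label{as:frame}
There are an integer $s$ and a constant $\gamma$ with the following properties.
\begin{enumerate}
\item[\rm(F1)] Row $x$ of $W_j$ is supported in $x+B_s$, has sum zero, and has $\ell_1$-norm at most one. For $d(x)\ge s$ we have $W_ju(x)=(b_j*u)(x)$, where $b_j$ is supported in $B_s$ and $\|b_j\|_1\le1$.
\item[\rm(F2)] For a patch $Q$, write $(j,x)\prec Q$ if $x\in Q$ and row $x$ of $W_j$ is supported in $Q$. Then, for all $u$,
\[
\max_Qu-\min_Qu\le\gamma\sum_{(j,x)\prec Q}|W_ju(x)|.
\]
\end{enumerate}
\end{assumption}

This assumption is in force throughout, and implied constants may depend on $J,s,\gamma$. It holds for the framelets of \cite{COS,CDBH} and for anisotropic total variation, see Section~\ref{sec:bspline}.

\subsection{Two classes of images}
\begin{description}
\item[Cartoons.] We call $f$ a \emph{$(\kappa,R)$-cartoon} if every window $Y=\Omega\cap(y+B_R)$, $y\in\Z^2$, has the following two properties.
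\begin{enumerate}
\item[(C1)] Along every arithmetic progression $x,x+v,\dots,x+tv$ contained in $Y$, the image changes value at most $\kappa$ times.
\item[(C2)] Apart from at most $\kappa$ exceptions, every pixel of $Y$ with depth at least $p$ lies in a patch on which $f$ is constant.
\end{enumerate}
The exceptions allow for corners and junctions. There is no condition on the contrast, and the number of objects may be proportional to $m^2$.

\item[Random images.] A random $f$ is called \emph{$(\ell,\theta)$-random}, with $\ell\ge1$ an integer and $\theta>0$, if its coefficients at depth at least $s$ have the following two properties.
\begin{enumerate}
\item[(R1)] For each $j$ and each coset of $\ell\Z^2$, the variables $W_jf(x)$ with $x$ in the coset are independent.
\item[(R2)] $\Prob\{W_jf(x)=0\}-|\E\sgn W_jf(x)|\ge\theta$ for all $j$ and $x$.
\end{enumerate}
\end{description}

\subsection{Boundary conditions and affine restorations}
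A restoration $g\mapsto\tilde f$ is \emph{affine at $x$} if $\tilde f(x)=\langle a,g\rangle+a_0$, with $a$ and $a_0$ independent of $g$. Examples are Tikhonov, Wiener and Landweber filters with fixed parameters, under any linear BCs. Another example is the limit of any iteration that solves an invertible square BC model, whatever thresholding it uses. The limit in the convergence theorem of \cite{CDBH}, which is the solution nearest to the initial guess, is also affine. Nonlinear iterations stopped early are not included.

\begin{theorem}\label{th:linear}
Let $g=Af$, let $x\in\Omega$, and consider any restoration that is affine at $x$.
\begin{enumerate}
\item[\rm(i)] If $\hat h$ has a zero, then for every integer $R\ge p$ there is a $(2,R)$-cartoon with values in $[0,1]$ for which
\[
|\tilde f(x)-f(x)|\ge\tfrac12(2R+1)^{-2}.
\]
\item[\rm(ii)] Suppose that the zero set of $\hat h$ in $[0,2\pi)^2$ has a projection of length $2\pi\lambda$ on one of the axes. If the pixels of $f$ are independent and uniform in $\{0,1\}$, then
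\[
\E|\tilde f(x)-f(x)|\ge\sqrt{\lambda/(12m)}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We have $f(x)-\tilde f(x)=\langle\rho,f\rangle-a_0$ with $\rho=\one_{\{x\}}-A^Ta$. If $\hat h(\xi)=0$, then $A$ annihilates $y\mapsto e^{\ii\xi\cdot y}$, and so
\begin{equation}\label{eq:wave}
\Big|\sum_y\rho(y)e^{\ii\xi\cdot y}\Big|=1.
\end{equation}

(i) By \eqref{eq:wave}, $\|\rho\|_1\ge1$. Hence some coset $\Gamma$ of $(2R+1)\Z^2$ has $\sum_\Gamma|\rho|\ge(2R+1)^{-2}$. The signed errors for the two images $\frac12\pm\frac12\one_\Gamma\sgn\rho$ differ by this sum, so one of them is as large as claimed. Each window contains at most one point of $\Gamma$, which gives (C1). A pixel outside $\Gamma$ with depth at least $p$ is a corner of four patches, and at least one of them avoids $\Gamma$. This gives (C2).

(ii) Suppose that the projection is on the first axis. For $\xi_1$ in it, \eqref{eq:wave} and the Cauchy--Schwarz inequality give
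\[
1\le m\sum_{y_2}\Big|\sum_{y_1}\rho(y)e^{\ii\xi_1y_1}\Big|^2.
\]
Integration and Parseval's identity yield $\|\rho\|^2\ge\lambda/m$. The error is a constant plus the symmetric variable $S=\langle\rho,f-\frac12\rangle$, so its mean modulus is at least $\E|S|$. We have $\E S^2=\|\rho\|^2/4$ and $\E S^4\le3(\E S^2)^2$. By H\"older's inequality, $\E|S|\ge(\E S^2/3)^{1/2}$.
\end{proof}

\section{MLBA with tapered thresholds}\label{sec:mlba}
Fix an integer $R\ge\max\{p,s\}$ and a taper depth $D\in[0,\infty]$. Define
\[
w(x)=2^{\min\{d(x),D\}/R},\qquad
\|u\|_w=\sum_{x\in\Omega}w(x)|u(x)|,\qquad
\Psi(u)=\sum_{j=1}^J\|W_ju\|_w .
\]
Since $w(x)\le2^{\|x-y\|_\infty/R}w(y)$, every filter $a$ supported in $B_R$ satisfies the first of the inequalities
\begin{equation}\label{eq:basic}
\|a*u\|_w\le2\|a\|_1\|u\|_w,\qquad
\Psi(u)\le L_0\|u\|_w,\quad L_0=2J(2s+1)^2 .
\end{equation}
The second follows in the same way from (F1).

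Given $\delta\ge\|\eta\|$ and $\mu\in(0,\infty]$, the restored image is a solution of
\begin{equation}\label{eq:min}
\min_{v\in\R^\Omega}\Big\{\Psi(v)+\frac1{2\mu}\|v\|^2:\ \|Av-g\|\le\delta\Big\}.
\end{equation}
For $D=0$ and $\mu=\infty$ this is the usual analysis model with unknown boundaries, in constrained form. A finite $\mu$ gives the quadratic term that is present in linearized Bregman iterations.

Suppose that a low-pass channel $W_0$ completes $W_1,\dots,W_J$ to a tight frame $W$, so that $W^TW=I$. Let $\mathbf S$ denote soft-thresholding with threshold $\mu w(x)$ in the high-pass channels and threshold zero in the low-pass channel. Let $P$ be symmetric positive definite with $\|A^TPA\|\le1$, for instance $P=(AA^T+\alpha I)^{-1}$ with $\alpha>0$.

\begin{algorithm}\label{alg:mlba}
Starting from $z^0=c^0=0$, iterate
\[
\left\{\begin{array}{l}
z^{t+1}=z^t+WA^TP(g-AW^Tc^t)-(I-WW^T)c^t,\\[2pt]
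c^{t+1}=\mathbf S(z^{t+1}).
\end{array}\right.
\]
\end{algorithm}

Its convergence follows from the known theory \cite{COS,LSW}. We include the short argument.

\begin{proposition}
If $\mu<\infty$, then $W^Tc^t$ converges to the solution of \eqref{eq:min} with $\delta=0$.
\end{proposition}
\begin{proof}
Set
\[
K=\begin{bmatrix}P^{1/2}AW^T\\ I-WW^T\end{bmatrix},\quad
b=\begin{bmatrix}P^{1/2}g\\0\end{bmatrix},\quad
G(c)=\mu\sum_{j\ge1}\|c_j\|_w+\tfrac12\|c\|^2 .
\]
The two blocks of $K$ act on orthogonal subspaces, so $\|K\|\le1$. With $c=Wv$, problem \eqref{eq:min} is the minimization of $G$ subject to $Kc=b$. Call its solution $\bar c$.

The conjugate $G^*$ has the $1$-Lipschitz gradient $\mathbf S$. Hence $z^t=K^Ty^t$, where $y^t$ is gradient descent with unit step for $N(y)=G^*(K^Ty)-\langle b,y\rangle+G(\bar c)$. We have
\[
N(y^{t+1})\le N(y^t)-\tfrac12\|Kc^t-b\|^2,\qquad N(y^t)\ge\tfrac12\|c^t-\bar c\|^2,
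\]
the latter by strong convexity of $G$. Therefore $Kc^t\to b$ and $c^t$ is bounded. So is $z^t$, since $z-\mathbf S(z)$ is bounded. Every limit point $(c,z)$ satisfies $Kc=b$ and $z\in\partial G(c)\cap\operatorname{range}K^T$, which implies $c=\bar c$.
\end{proof}

\section{On the choice of a local inverse}\label{sec:filters}
A \emph{local inverse of radius $r$} is a real filter $k$ supported in $B_{r-q}$. Its \emph{defect} $\varphi=\one_{\{0\}}-k*h$ is supported in $B_r$. For every $u\in\R^\Omega$,
\begin{align}
u&=\varphi*u+k*Au&&\text{on }\{d\ge r\},\label{eq:rep0}\\
W_ju&=\varphi*W_ju+k*b_j*Au&&\text{on }\{d\ge r+s\}.\label{eq:rep1}
\end{align}
At a zero of $\hat h$ we have $\hat\varphi=1$, which forces $\|\varphi\|_1\ge1$. In this section we make $\varphi$ small in two weaker senses.

\subsection{A Liouville theorem}
For $u:\Z^2\to\mathbb C$ and $v\in\Z^2$, let
\[
V_v(u)=\sup_{x\in\Z^2}\ \sum_{t\in\Z}|u(x+(t+1)v)-u(x+tv)|.
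\]

\begin{theorem}\label{th:liouville}
Let $h:\Z^2\to\mathbb C$ have finite support and nonzero sum. If $u$ is bounded, $V_v(u)<\infty$ for every $v\in\Z^2$, and $h*u=0$ on $\Z^2$, then $u=0$.
\end{theorem}

The last step of the proof uses the mechanism behind the Beurling--Helson theorem \cite{BH,Ka}: the powers of a smooth nonlinear phase factor are unbounded in the Wiener algebra.

\begin{proof}
Let Laurent polynomials act by $z^vu(x)=u(x+v)$. Convolution with $h$ is the action of a Laurent polynomial $H$ with $H(1,1)\neq0$. The bounded functions with all $V_v$ finite form a shift invariant linear space, and we must show that $H$ is injective on it. It suffices to do this for each irreducible factor, and no factor vanishes at $(1,1)$. Monomials act invertibly. So we assume that $H$ is irreducible with at least two terms.

Suppose first that $H$ is a binomial. Then $Hu=0$ reads $u(x+v)=\zeta u(x)$, with $v\neq0$ and $\zeta\notin\{0,1\}$. The variation along $x+\Z v$ is $\sum_{t\in\Z}|\zeta|^t\,|\zeta-1|\,|u(x)|$. It is finite only if $u(x)=0$.

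Suppose now that $H$ has at least three terms. A binomial splits into factors $z^v-\zeta$ with $v$ primitive. These are irreducible, since a unimodular change of variables turns them into $z_1-\zeta$. Hence $H$ divides no binomial. Also, $H$ is not a monomial times a polynomial in one variable. Up to a monomial,
\[
H=\sum_{l=0}^Na_l(z_1)z_2^l,\qquad N\ge1,\quad a_0a_N\not\equiv0 .
\]
By irreducibility, the discriminant with respect to $z_2$ is not identically zero.

We claim that $U=(z_1-1)u$ vanishes. Let $U_j(\xi)=\sum_tU(t,j)e^{-\ii t\xi}$. Let $\mathcal A$ be the Wiener algebra, normed by the $\ell_1$-norm of the Fourier coefficients. Then $\|U_j\|_{\mathcal A}\le V_{(1,0)}(u)$ for all $j\in\Z$, and
\[
\sum_{l=0}^Na_l(e^{\ii\xi})\,U_{j+l}(\xi)=0 .
\]
Assume that $U\ne0$. Then some $U_j$ has no zeros on a short open interval $I$. After shrinking $I$, the polynomial $H(e^{\ii\xi},\cdot)$ has $N$ distinct nonzero roots $\lambda_\nu(\xi)$, analytic on $I$. Thus $U_j=\sum_\nu c_\nu\lambda_\nu^j$ on $I$ for all $j$. Inverting a Vandermonde matrix gives
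\begin{equation}\label{eq:mode}
c_\nu\lambda_\nu^j=\sum_{l=0}^{N-1}\alpha_{\nu l}\,U_{j+l},\qquad j\in\Z,
\end{equation}
with smooth functions $\alpha_{\nu l}$ independent of $j$. In particular each $c_\nu$ is continuous. Shrinking $I$ again, fix $\nu$ such that $c_\nu$ has no zeros in $I$. The right side of \eqref{eq:mode} is bounded in $j\in\Z$. Therefore $\lambda_\nu=e^{\ii\omega}$ on $I$, with $\omega$ real valued and analytic.

The phase $\omega$ is not affine. Otherwise $H(e^{\ii\xi},e^{\ii\omega(\xi)})=0$ would be a linear relation between exponentials, and two terms of $H$ would have the same frequency. Their quotient $z^v$, with $v\neq0$, would be constant on the arc $(e^{\ii\xi},e^{\ii\omega(\xi)})$. Then $H$ would share infinitely many zeros with a binomial, and would divide it by B\'ezout's theorem.

So $|\omega''|\ge c_0>0$ on a nondegenerate compact interval $I'\subset I$. Take a smooth $\chi\not\equiv0$ supported in $I'$. By \eqref{eq:mode}, the functions $G_j=\chi c_\nu e^{\ii j\omega}$ are bounded in $\mathcal A$. Van der Corput's lemma gives $|\int_{I'}e^{-\ii(j\omega+t\xi)}d\xi|\le8(c_0j)^{-1/2}$ for all $j\ge1$ and $t\in\Z$. Expanding $G_j$ in its Fourier series, we obtain
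\[
\Big|\int_{I'}\chi c_\nu e^{-\ii t\xi}d\xi\Big|
=\Big|\int_{I'}G_j\,e^{-\ii(j\omega+t\xi)}d\xi\Big|
\le8(c_0j)^{-1/2}\|G_j\|_{\mathcal A}\longrightarrow0
\]
as $j\to\infty$. Hence $\chi c_\nu=0$, a contradiction. This proves the claim.

Exchanging the variables gives $(z_2-1)u=0$ as well. So $u$ is constant, and $H(1,1)\ne0$ forces $u=0$.
\end{proof}

\subsection{A defect that is small on functions of bounded variation}
Let $\mathcal B$ be the set of $\sigma:\Z^2\to[-1,1]$ with $V_v(\sigma)\le1$ for every $v$.

\begin{proposition}\label{pr:bv}
For every $p$ and $\varepsilon>0$ there are $r$ and $K_0$ such that every PSF has a local inverse of radius $r$ with $\|k\|_1\le K_0$ and
\[
\Big|\sum_y\varphi(y)\sigma(y)\Big|\le\varepsilon\qquad\text{for all }\sigma\in\mathcal B .
\]
\end{proposition}
\begin{proof}
The set $\mathcal B$ is convex and compact for pointwise convergence. Fix $h$. The closed sets
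\[
\{\sigma\in\mathcal B:\ \sigma(0)=\varepsilon/2,\ h*\sigma=0\text{ on }B_t\}
\]
decrease with $t$, and their intersection is empty by Theorem~\ref{th:liouville}. So one of them is empty. For this $t$, the image of $\mathcal B$ under $\sigma\mapsto(\sigma(0),(h*\sigma)|_{B_t})$ is a compact convex set in finite dimension that does not contain $(\varepsilon/2,0)$. By strict separation, there are $a\in\R$ and $k'$ supported in $B_t$ such that
\[
a\sigma(0)-(k'*h*\sigma)(0)<a\varepsilon/2\qquad\text{for all }\sigma\in\mathcal B.
\]
The choice $\sigma=0$ shows that $a>0$. For $k=k'/a$ we get $(\varphi*\sigma)(0)<\varepsilon/2$. Since $\mathcal B$ is invariant under change of sign and under $y\mapsto-y$, this is the required bound, with $\varepsilon/2$.

The same $k$ gives the bound $\varepsilon$ for every PSF $h'$ with $\|k\|_1\|h'-h\|_1<\varepsilon/2$. The PSFs form a compact simplex, so finitely many filters serve for all of them.
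\end{proof}

\subsection{A defect with small energy}
The second construction is explicit. It adapts to finite two-dimensional windows the averaged reproducing filter of Ostrovskii \cite[Proposition~2.1]{Os}, who builds on work of Juditsky and Nemirovski. Let $A_r$ be the rectangular blurring matrix of an $r\times r$ image.

\begin{proposition}\label{pr:energy}
For every PSF and every integer $r\ge p$ there is a local inverse of radius $r$ with
\[
\|\varphi\|^2\le\frac{2p}r,\qquad\|\varphi\|_\infty\le\frac{2p}r,\qquad\|k\|_1\le r\|A_r^\dagger\| .
\]
\end{proposition}
\begin{proof}
The orthogonal projector $\Pi=I-A_r^\dagger A_r$ has trace $r^2-(r-p+1)^2\le2pr$. Let $a\in\{1,\dots,r\}^2$ and $u:\Z^2\to\R$. Apply $I=\Pi+A_r^\dagger A_r$ to the array $b\mapsto u(x+b-a)$ and read off the entry $a$:
\[
u(x)=\sum_b\Pi_{ab}\,u(x+b-a)+\sum_c(A_r^\dagger)_{ac}\,(h*u)(x+c-a).
\]
Averaging over $a$ gives $u=\varphi*u+k*h*u$, where $\varphi(y)=r^{-2}\sum_{a-b=y}\Pi_{ab}$ and $k$ is supported in $B_{r-q}$. By convexity, $\|\varphi\|^2\le r^{-2}\sum_{a,b}\Pi_{ab}^2=r^{-2}\operatorname{tr}\Pi$. The inequality $2|\Pi_{ab}|\le\Pi_{aa}+\Pi_{bb}$ gives the same bound for $\|\varphi\|_\infty$. Finally, each row of $A_r^\dagger$ has $\ell_1$-norm at most $r\|A_r^\dagger\|$.
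\end{proof}

\section{Decay of the boundary artifacts}\label{sec:decay}
The source of the artifacts is measured by
\[
\beta=\sum_{j=1}^J\ \sum_{d(x)<R}|W_jf(x)|\ \le\ 4JRm .
\]
Put $\Phi(u)=\Psi(f+u)-\Psi(f)+4\beta$. For both classes of images we shall prove the growth inequality
\begin{equation}\label{eq:growth}
\|u\|_w\le C_1\Phi(u)+C_2\|Au\|_w\qquad\text{for all }u\in\R^\Omega .
\end{equation}

For $d(x)\ge R$, define
\[
\sigma_j(x)=\sgn W_jf(x),\qquad
\psi_{j,x}(t)=\begin{cases}\sigma_j(x)\,t,&\sigma_j(x)\ne0,\\ |t|,&\sigma_j(x)=0.\end{cases}
\]
Set $\sigma_j=0$ elsewhere on $\Z^2$. With $c=W_jf(x)$, we use $|c+t|-|c|\ge\psi_{j,x}(t)$ where $d\ge R$. Where $d<R$ we use $|c+t|-|c|\ge|t|-2|c|$ and $w\le2$. This gives
\begin{equation}\label{eq:start}
\Phi(u)\ge\sum_j\sum_{d(x)<R}w(x)|W_ju(x)|+\sum_j\sum_{d(x)\ge R}w(x)\,\psi_{j,x}(W_ju(x)).
\end{equation}

\begin{lemma}\label{le:poincare}
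Let $Y\subset\Omega$ and let $Z$ be a set of pairs $(j,y)$. Suppose that each $x\in Y$ lies in a patch $Q_x$ such that all $(j,y)\prec Q_x$ belong to $Z$. Then, for all $u$,
\[
\sum_{x\in Y}w(x)|u(x)|\le8\gamma p^2\sum_{(j,y)\in Z}w(y)|W_ju(y)|+2p^2\|Au\|_w .
\]
\end{lemma}
\begin{proof}
Let $c_x$ be the center of $Q_x$. The value $Au(c_x)$ is a convex combination of the values of $u$ on $Q_x$. By (F2),
\[
|u(x)|\le|Au(c_x)|+\gamma\sum_{(j,y)\prec Q_x}|W_ju(y)| .
\]
Multiply by $w(x)$ and sum. The weight varies by a factor of at most $2$ on a patch. Each center occurs for at most $p^2$ pixels $x$, and each pair $(j,y)$ for at most $4p^2$.
\end{proof}

\begin{proposition}\label{pr:cartoon}
There are $R$ and $C_2$, depending only on $p,\kappa,J,s,\gamma$, such that \eqref{eq:growth} holds with $C_1=16\gamma p^2$ for every PSF, all $m$ and $D$, and every $(\kappa,R)$-cartoon $f$.
\end{proposition}
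\begin{proof}
Set
\[
\varepsilon=\frac1{2+16\gamma p^2L_0},\qquad\Lambda=2\kappa(2s+1)^2+2 .
\]
Take $r$, $K_0$ and $k$ from Proposition~\ref{pr:bv} with accuracy $\varepsilon/(2\Lambda)$. Then choose $R\ge r+s+2p$ so large that
\begin{equation}\label{eq:R}
\|\varphi\|_1\,(2^{r/R}-1)\le\varepsilon/2 .
\end{equation}
Since $\|\varphi\|_1\le1+K_0$, one $R$ works for all PSFs.

\emph{Step 1: testing against sign patterns.}
Call $\sigma:\Z^2\to[-1,1]$ \emph{tame} if it is supported in $\Omega$ and $\sigma\one_{y+B_r}\in\Lambda\mathcal B$ for every $y$. For tame $\sigma$ and $y\in\Omega$, Proposition~\ref{pr:bv} and \eqref{eq:R} give
\[
\Big|\sum_t\varphi(t)\sigma(y+t)w(y+t)\Big|
\le w(y)\Big(\frac\varepsilon2+\|\varphi\|_1(2^{r/R}-1)\Big)\le\varepsilon w(y),
\]
where the sum is over $y+t\in\Omega$. Exchanging the order of summation, we get
\begin{equation}\label{eq:test}
\Big|\sum_xw(x)\sigma(x)(\varphi*a)(x)\Big|\le\varepsilon\|a\|_w\qquad\text{for all }a\in\R^\Omega .
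\end{equation}

\emph{Step 2: the edges.}
Each $\sigma_j$ is tame. Indeed, the terms of a progression that lie in the rectangle $(y+B_r)\cap\{d\ge R\}$ are consecutive. By (C1), $f$ changes at most $\kappa$ times along each translate of this finite progression by a vector of $B_s$. Hence $\sigma_j$ changes at most $\kappa(2s+1)^2$ times along it, by at most $2$ each time. The two ends add at most $2$ to the variation.

Let $Z$ consist of the pairs $(j,x)$ with $d(x)<R$ or $W_jf(x)=0$. Using \eqref{eq:start}, and then \eqref{eq:rep1}, \eqref{eq:test} and \eqref{eq:basic}, we obtain
\begin{align}
\sum_{(j,x)\in Z}w(x)|W_ju(x)|
&\le\Phi(u)+\sum_j\Big|\sum_xw(x)\sigma_j(x)W_ju(x)\Big|\notag\\
&\le\Phi(u)+\varepsilon L_0\|u\|_w+2JK_0\|Au\|_w.\label{eq:Z}
\end{align}

\emph{Step 3: the exceptional pixels.}
Let $X$ be the set of pixels of depth at least $R-p$ that lie in no patch on which $f$ is constant. By (C2), each window contains at most $\kappa$ of them, so $\one_X\sgn u$ is tame. Since $R-p\ge r$, \eqref{eq:rep0} and \eqref{eq:test} give
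\begin{equation}\label{eq:X}
\sum_{x\in X}w(x)|u(x)|\le\varepsilon\|u\|_w+2K_0\|Au\|_w .
\end{equation}

\emph{Step 4: the remaining pixels.}
A pixel outside $X$ lies in a patch on which $f$ is constant, or in a patch contained in $\{d<R\}$. In both cases all the coefficients of that patch belong to $Z$. Apply Lemma~\ref{le:poincare} to $Y=\Omega\setminus X$, insert \eqref{eq:Z}, and add \eqref{eq:X}:
\[
\|u\|_w\le8\gamma p^2\Phi(u)+\varepsilon(1+8\gamma p^2L_0)\|u\|_w
+(16\gamma p^2JK_0+2p^2+2K_0)\|Au\|_w .
\]
The coefficient of $\|u\|_w$ on the right is $1/2$, and \eqref{eq:growth} follows.
\end{proof}

For random images we need two inequalities from \cite[Lemma~6.3 and Theorem~4.12]{LT}. Let $\epsilon_x$ be independent uniform signs, let $\mathcal T$ be a bounded set of real vectors, and let $F$ be convex and increasing. Let $\psi_x$ be independent random $1$-Lipschitz functions with $\psi_x(0)=0$, independent of the signs. Symmetrization and contraction give, in this order,
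\begin{equation}\label{eq:LT}
\begin{split}
\E F\Big(\sup_{t\in\mathcal T}\Big|\sum_x(\psi_x-\E\psi_x)(t_x)\Big|\Big)
&\le\E F\Big(2\sup_{t\in\mathcal T}\Big|\sum_x\epsilon_x\psi_x(t_x)\Big|\Big)\\
&\le\E F\Big(4\sup_{t\in\mathcal T}\Big|\sum_x\epsilon_xt_x\Big|\Big).
\end{split}
\end{equation}
We use them as Talagrand does for sampling subspaces of $L^1$ \cite{Ta}, with the filter of Proposition~\ref{pr:energy} in the role of the projection.

\begin{proposition}\label{pr:random}
Fix a PSF, $D\in[0,\infty]$ and $\tau\in(0,1)$, and let $f$ be $(\ell,\theta)$-random. Set
\[
r=\Big\lceil\frac{1024\,\ell^4}{\theta^2}\;p\,\log\frac{2J\ell^2m^2}\tau\Big\rceil,\qquad R=r+s .
\]
With probability at least $1-\tau$, inequality \eqref{eq:growth} holds with
\[
C_1=16\gamma p^2/\theta,\qquad C_2=2p^2+4JC_1\,r\|A_r^\dagger\| .
\]
\end{proposition}
\begin{proof}
Take $k$ and $\varphi$ from Proposition~\ref{pr:energy}. Fix $j$, and let $\Gamma$ be the intersection of $\{d\ge R\}$ with a coset of $\ell\Z^2$. Define
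\[
\Xi=\sup_{\|a\|_w\le1}\Big|\sum_{x\in\Gamma}(\psi_{j,x}-\E\psi_{j,x})\big(w(x)(\varphi*a)(x)\big)\Big| .
\]
By (R1) we may apply \eqref{eq:LT}. Its last supremum equals $\max_{y\in\Omega}|S_y|$, where
\[
S_y=\sum_{x\in\Gamma}\epsilon_x\,\varphi(x-y)\frac{w(x)}{w(y)} .
\]
The squares of the coefficients of $S_y$ add up to at most $4\|\varphi\|^2\le8p/r$. Hence, for $\lambda>0$,
\[
\E e^{\lambda\Xi}\le\sum_y\E\big(e^{4\lambda S_y}+e^{-4\lambda S_y}\big)\le2m^2e^{64\lambda^2p/r}.
\]
Markov's inequality with the best $\lambda$ gives $\Prob\{\Xi>t\}\le2m^2e^{-t^2r/(256p)}$. By the choice of $r$, with probability at least $1-\tau$ we have $\Xi\le\theta/(2\ell^2)$ for all $J\ell^2$ choices of $j$ and $\Gamma$.

Assume this event. The functions $\psi_{j,x}$ are positively homogeneous, and $\E\psi_{j,x}(t)\ge\theta|t|$ by (R2). Summing over the cosets gives, for all $j$ and $a$,
\[
\sum_{d(x)\ge R}w(x)\psi_{j,x}((\varphi*a)(x))\ge\theta\sum_{d(x)\ge R}w(x)|(\varphi*a)(x)|-\frac\theta2\|a\|_w .
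\]
Take $a=W_ju$. By \eqref{eq:rep1} and \eqref{eq:basic}, replacing $\varphi*a$ by $a$ changes each of the two sums by at most $2\|k\|_1\|Au\|_w$. Inserting the result in \eqref{eq:start} and using $\theta\le1$, we get
\[
\Phi(u)\ge\frac\theta2\Psi(u)-4J\|k\|_1\|Au\|_w .
\]
Lemma~\ref{le:poincare} with $Y=\Omega$ gives $\|u\|_w\le8\gamma p^2\Psi(u)+2p^2\|Au\|_w$, and \eqref{eq:growth} follows.
\end{proof}

We now reach the main result.

\begin{theorem}\label{th:main}
Let $h$ be any PSF, let Assumption~\ref{as:frame} hold, let $|f|\le1$, and fix $D\in[0,\infty]$. Suppose that either
\begin{enumerate}
\item[\rm(a)] $f$ is a $(\kappa,R)$-cartoon, with $R,C_1,C_2$ as in Proposition~\ref{pr:cartoon}, or
\item[\rm(b)] $f$ is $(\ell,\theta)$-random, with $R,C_1,C_2$ as in Proposition~\ref{pr:random}.
\end{enumerate}
Let $\tilde f$ be any solution of \eqref{eq:min} with $2C_1\le\mu\le\infty$ and $\delta\ge\|\eta\|$. Then the following statements hold, in case {\rm(b)} with probability at least $1-\tau$.
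\begin{enumerate}
\item[\rm(i)] If $\delta=0$ and $D=\infty$, then
\[
\sum_{x\in\Omega}2^{d(x)/R}\,|\tilde f(x)-f(x)|\le8C_1\beta .
\]
\item[\rm(ii)] If $\delta=0$ and $D=0$, then $\|\tilde f-f\|_1\le8C_1\beta$, and
\[
|\tilde f(x)-f(x)|\le\frac{16\,pC_1\beta}{d(x)}\qquad\text{for }d(x)\ge p .
\]
\item[\rm(iii)] If $D<\infty$, then
\[
\frac1{m^2}\sum_{d(x)\ge D}|\tilde f(x)-f(x)|\le\frac{8C_1\beta}{m^2}\,2^{-D/R}+4C_2\frac\delta m .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u=\tilde f-f$. The true image is feasible in \eqref{eq:min}, and $|f|\le1\le w$. Hence
\[
\Psi(f+u)-\Psi(f)\le-\frac1\mu\langle f,u\rangle\le\frac{\|u\|_w}{2C_1}.
\]
Then \eqref{eq:growth} gives
\[
\|u\|_w\le8C_1\beta+2C_2\|Au\|_w .
\]
If $\delta=0$, then $Au=0$. This proves (i) and the first part of (ii). The second part follows from \eqref{eq:rep0} and Proposition~\ref{pr:energy} with $r=d(x)$. For (iii), note that $w\le2^{D/R}$, with equality where $d\ge D$, and that $\|Au\|_1\le n\|Au\|\le2m\delta$.
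\end{proof}

In (iii) the quantity $\delta/m$ is the noise level per pixel. For cartoons it is amplified by a constant independent of $m$, however ill conditioned $A$ is. For random images the amplification involves only the conditioning of a problem of side $r$.

\begin{remark}
The image need not belong exactly to one of the classes. Let $f=f_0+f_1$, where $f_0$ satisfies \eqref{eq:growth}. By the triangle inequality,
\[
\Psi(f_0+u)-\Psi(f_0)\le\Psi(f+u)-\Psi(f)+2\Psi(f_1).
\]
So Theorem~\ref{th:main} holds for $f$ with $\beta$ replaced by $\beta(f_0)+\frac12\Psi(f_1)$.
\end{remark}

\section{Linear growth instead of preconditioning}\label{sec:fast}
The preconditioners of \cite{COS,CDBH} compensate for the ill conditioning of $A$ in the Euclidean norm. Inequality \eqref{eq:growth} shows that for cartoons the nonsmooth problem is already well conditioned in $\|\cdot\|_w$, uniformly in $m$ and up to the boundary term. Restarted mirror descent is known to exploit this kind of growth, see e.g.\ \cite{DW}.

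Let $D<\infty$ and
\[
F(v)=C_1\Psi(v)+C_2\|Av-g\|_w .
\]
By \eqref{eq:basic}, $F$ is $L$-Lipschitz in $\|\cdot\|_w$, with $L=C_1L_0+2C_2$. We use the following result of \cite{BT}. If a convex function on the simplex of $\R^N$ has subgradients bounded by $M$ in the maximum norm, then $T$ steps of entropic mirror descent minimize it up to $M\sqrt{2\log N/T}$.

A $\|\cdot\|_w$-ball of radius $\rho$ is the convex hull of $2m^2$ points. Therefore $T=\lceil32L^2\log(2m^2)\rceil$ steps minimize $F$ on it up to $\rho/4$. Each step needs one product with each of $A$, $W_j$ and their transposes, and $O(m^2)$ further operations, counting an exponential as one.

\begin{algorithm}\label{alg:md}
Set $v^0=0$ and $\rho_i=2^{-i}m^22^{D/R}$. For $i=0,\dots,\lceil\log_2\rho_0\rceil$, obtain $v^{i+1}$ by $T$ steps of mirror descent for $F$ on the ball $\|v-v^i\|_w\le\rho_i$. Return the $v^i$ with the smallest value of $F$.
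\end{algorithm}

\begin{theorem}\label{th:fast}
Suppose that $|f|\le1$ and that \eqref{eq:growth} holds. Let $E=4C_1\beta+2C_2\|\eta\|_w$. Then the output $\bar v$ of Algorithm~\ref{alg:md} satisfies $\|\bar v-f\|_w\le2E+1$.

In particular, let $f$ be a cartoon as in Proposition~\ref{pr:cartoon}, let $\eta=0$ and $0<\varepsilon<1$, and take $D=R\log_2(m/\varepsilon)$. Then the error is $O(\varepsilon)$ at every pixel of depth at least $D$, after $O(\log m\,\log(m/\varepsilon))$ steps of cost $O(m^2)$. The implied constants depend only on $p,\kappa,J,s,\gamma$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:growth} gives $\|v-f\|_w\le F(v)-F(f)+E$ for every $v$. The first ball contains $f$. If the $i$-th ball contains $f$, then $F(v^{i+1})\le F(f)+\rho_i/4$, and so $\|v^{i+1}-f\|_w\le E+\rho_i/4$. Thus the next ball contains $f$ whenever $\rho_i\ge4E$.

It follows that $f$ lies in some ball with $\rho_i\le\max\{4E,1\}$. Hence $F(\bar v)\le F(f)+E+1$, which proves the first statement. In the special case we have $E=O(m)$, $\rho_0=m^3/\varepsilon$, and $w=m/\varepsilon$ on $\{d\ge D\}$.
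\end{proof}

\section{Examples}\label{sec:ex}
This section verifies the hypotheses in concrete cases. It contains no numerical experiments.

\subsection{Linear B-spline framelets}\label{sec:bspline}
The masks $\frac14[1,2,1]$, $\frac{\sqrt2}4[1,0,-1]$ and $\frac14[-1,2,-1]$ form a basis of $\R^3$ and have $\ell_1$-norm at most one. Their tensor products, with reflection at the border and any fixed number of levels, satisfy (F1).

The eight high-pass masks of the first level span all $3\times3$ arrays with sum zero. So the difference of two adjacent pixels is a fixed combination of the eight coefficients of a $3\times3$ square containing them. Join two pixels of a patch by a monotone lattice path, and use only squares inside the patch. Each square is used at most four times, so (F2) holds with an absolute $\gamma$. The same path argument applies to halved forward differences, that is, to anisotropic total variation.

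\subsection{Example 1: a painted scene}
Paint finitely many convex polygons and ellipses, in constant gray levels, on the unit square. Assume that their boundaries meet each other and the border only transversally. Sample the scene on an $m\times m$ grid, with $p$ fixed.

Along any line the indicator of each shape changes at most twice, which gives (C1). Mark the vertices, the crossing points, and the points where an ellipse has a horizontal or vertical tangent. For large $m$, consider a pixel $x$ at more than $Cp$ pixels from the marked points, where $C$ depends on the scene. The square of radius $p$ around $x$ meets at most one edge, and this edge is monotone there. Hence one of the four $p\times p$ squares with a corner at $x$ lies on the same side as $x$. This gives (C2).

Thus $f$ is a $(\kappa,R)$-cartoon for all $R$, with $\kappa$ independent of $m$ and $R$. By transversality at the border, $\beta=O(1)$ as $m\to\infty$. For exact data, the total absolute error is therefore $O(1)$ without tapering. With $D=\infty$, the error at depth $d$ is $O(2^{-d/R})$.

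\subsection{Example 2: textures}
In the dead leaves model \cite{LMH}, opaque shapes fall according to a Poisson process. Suppose that their diameters are at most an integer $\ell_0$, and that a shape contains an axis parallel square of side $2s+1$ with positive probability. Let the gray levels be independent and uniform in $[0,1]$.

Sets at distance greater than $\ell_0$ are hit by disjoint families of shapes, so (R1) holds with $\ell=\ell_0+2s+1$. The symmetry $f\mapsto1-f$ makes the signs unbiased, and $f$ is constant on $x+B_s$ with a fixed positive probability. This gives (R2).

Take $\tau=1/m$, $D=\infty$ and exact data. With probability at least $1-1/m$, the error is below $\varepsilon$ outside a layer of width $O(p\log m\,\log(m/\varepsilon))$, uniformly in $p$ and in the PSF. Apart from the logarithms this width is best possible. Indeed, the PSF $\one_{\{(q,0)\}}$ hides a strip of width $p-1$ from every method.

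Independent black and white pixels also satisfy (R1) and (R2). For a fixed box blur we have $\lambda=1$ in Theorem~\ref{th:linear}. So every affine method has expected error at least $(12m)^{-1/2}$ at every pixel. With high probability, the untapered model has mean error $O(\log m/m)$. The tapered model has error $O(e^{-cm/\log m})$ at the center, for some $c>0$.

\subsection{Example 3: motion blur}
For uniform horizontal motion of length $p$, the filter of Proposition~\ref{pr:bv} is explicit. On the horizontal axis take
\[
\varphi=\frac1t\one_{\{0,p,\dots,(t-1)p\}}-\frac1{tp}\one_{\{0,1,\dots,tp-1\}} .
\]
The polynomial of $\one_{\{0\}}-\varphi$ vanishes at the nontrivial $p$-th roots of unity. So $\varphi$ is the defect of a local inverse of radius $tp$. Comparing $\sigma\in\mathcal B$ with its mean on each block of length $p$ gives $|\sum\varphi\sigma|\le1/t$. Since $\|\varphi\|_1\le2$, the proof of Proposition~\ref{pr:cartoon} works for this PSF with $R=O(\kappa p^5)$, for $\kappa\ge1$.

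This blur also shows that sparsity alone is not enough. Let $f$ be white above one row and black below it, with a nonconstant $p$-periodic pattern on that row. Shifting the pattern leaves $Af$ unchanged, so no method recovers it at any depth. Yet $f$ has only $O(m)$ nonzero high-pass coefficients, like the images of Example~1.

\section{Conclusion}\label{sec:concl}
For cartoons and for the random images considered here, a tapered $\ell_1$ analysis penalty makes the effect of an unknown boundary decay exponentially, whatever the zeros of the symbol. When the symbol has a zero, no affine restoration does so on cartoons, under any BCs. The same growth inequality gives stability under noise and, for cartoons with fixed $p$ and $\kappa$, a nearly linear cost without preconditioning.

Three questions remain open. Without tapering we have proved only the rate $1/d$, and the true rate is unknown. For cartoons and a general PSF, we have no explicit bound on $R$ in terms of $p$. Finally, our arguments do not cover the synthesis formulation with a redundant frame, which is the one tested in \cite{CDBH}.

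\end{document}
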